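# Avoiding every projection in the generalized projection method for strongly monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized projection method of Anh, Muu and Strodiot may add a normal vector of the constraint set $K$ to its search direction, and this sometimes saves a projection. We show that it can save all of them. For every solvable strongly monotone problem on a closed convex set $K\subset\mathbb R^n$, adding long enough normals and stopping each step at the boundary gives feasible iterates that converge to the solution. No continuity of the operator and no anti-jamming tolerance are needed. If $K$ lies between concentric balls whose radii have ratio $\kappa$, a normal $\lambda>\kappa$ times as long as the operator value suffices, and the threshold $\kappa$ is sharp. For bounded operators and starting points near the centre, a squared error $O(1/N)$ after $N$ steps is attainable if $\kappa<\sqrt2$. For each $\kappa>\sqrt2$ there is an affine problem on which no projection-free choice of normals and stepsizes has a rate uniform over these starting points. An arbitrarily small random perturbation of the directions restores the rate, in expectation, for every $\kappa$.

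*Mathematics Subject Classification.* 65K15, 90C25, 90C33.

*Key words and phrases.* Multivalued variational inequalities, generalized projection method, feasible directions, jamming, normal cone.

## 1. Introduction

Throughout, $K$ is a nonempty closed convex subset of a real Hilbert space $H$, and $F$ assigns a nonempty set $F(x)\subset H$ to each $x\in K$. Our problem is to

$$\text{find } x^*\in K \text{ and } v^*\in F(x^*) \text{ with } \langle v^*,x-x^*\rangle\ge0\quad\forall x\in K. \qquad \mathrm{VIP}(K,F)$$

We write $P_K$ for the projection onto $K$, $N_K(x)$ for the outward normal cone, and $B(c,r)$ for a closed ball. For $H=\mathbb R^n$ and strongly monotone $F$, Anh, Muu and Strodiot [1] studied the iteration

$$x^{j+1}=P_K(x^j+\rho_jw^j),\qquad w^j=-v^j-u^j,\quad v^j\in F(x^j),\quad u^j\in N_K(x^j), \tag{1.1}$$

with $0<\rho_j<1$, $\sum\rho_j=\infty$ and $\sum\rho_j^2<\infty$. They proved convergence when $\{w^j\}$ is bounded. They also observed [1, Remark 2.1(ii)] that a suitable $u^j$ sometimes places $x^j+\rho_jw^j$ in $K$, so that no projection is needed. We ask whether this can be arranged at every iteration.

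At an interior point there is no normal to add, so steps must be allowed to stop at the boundary. The shortened steps may then be summable, and the iterates may converge to a point that is not a solution. This is the *jamming* exhibited by Wolfe [17]. The classical remedies [16, 19] take into account constraints that are not active at the current point. Du and Zhang [5] proved convergence of Rosen's method, which uses only active constraints, but their theorem concerns smooth minimization under linear constraints.

Normal vectors are also added to the direction in conditional subgradient and extragradient methods [2, 9], which keep the projection. Other methods dispense with $P_K$ by accepting infeasible iterates [6, 11, 18], by moving trial points towards a known interior point [4, 12], or by separating them from a shrunken copy of $K$ [7]. We know of no earlier convergence theorem for general convex sets in which all iterates are feasible and each direction is built only from $F$ and the normal cone at the current point.

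Suppose that $F$ is strongly monotone and that a solution exists. In (ii)–(v) assume also that

$$B(c,r)\subset K\subset B(c,R),\qquad \kappa:=R/r. \tag{1.2}$$

Our results are the following.

(i) In $\mathbb R^n$, all projections in (1.1) can be avoided, for every $K$, $F$ and starting point. In a separable Hilbert space this holds for all $F$ and all starting points exactly when $K$ has an interior point relative to its closed affine hull.

(ii) It suffices to take, at boundary points, directions into the interior with $\|u^j\|\ge\lambda\|v^j\|$, where $\lambda>\kappa$. For $1\le\lambda<\kappa$ jamming can occur.

(iii) If $\lambda$ is large and $\kappa^2$ is not an integer, the number of consecutive short steps from boundary to boundary is $O((1+L)^{\lfloor\kappa^2\rfloor-1})$. Here $e^L$ is the ratio of their total length to the shortest one. The bound is independent of the dimension, and its exponent is sharp.

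(iv) For bounded $F$ in $\mathbb R^n$ and $x^0\in B(c,r/2)$, the squared error after $N$ projection-free steps can be made $O(1/N)$ if $\kappa<\sqrt2$. For each $\kappa>\sqrt2$ there is a problem with no rate uniform in such $x^0$.

(v) In the setting of (iv), random perturbations of any positive size give mean squared error $O(1/k)$ after $O(k)$ expected steps, for every $\kappa$.

The order in (iv) and (v) is the one that the basic inequality of [1] yields with projections. Our constants grow very fast with $\kappa$, and we do not claim better oracle counts than methods such as [7].

Section 2 presents the method and proves (i) and (ii). Section 3 proves (iii) and the negative half of (iv). Section 4 derives the rates.

## 2. A method without projections

Recall that $F$ is strongly monotone with modulus $\beta>0$ if $\langle v-v',x-x'\rangle\ge\beta\|x-x'\|^2$ whenever $v\in F(x)$ and $v'\in F(x')$. It is monotone if this holds with $\beta=0$. In either case, as in [1], a solution $x^*$ satisfies

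$$\langle v+u,x-x^*\rangle\ge\beta\|x-x^*\|^2\qquad\forall x\in K,\ v\in F(x),\ u\in N_K(x). \tag{2.1}$$

**Definition 2.1.** a) A *projection-free run* is a sequence in $K$ satisfying (1.1) with $0<\rho_j<1$ and $x^j+\rho_jw^j\in K$ for all $j$.

b) A vector $w$ is an *interior direction* at $x\in K$ if $x+\rho w\in\operatorname{int}K$ for all small $\rho>0$.

Suppose that $B(c,r)\subset K$ with $r>0$. Testing a unit normal $\nu$ at $x\in\partial K$ against the point $c+r\nu$ gives

$$\langle\nu,x-c\rangle\ge r. \tag{2.2}$$

**Lemma 2.1.** *At each $x\in\partial K$ there is a unit normal $\nu(x)$ such that $-z-\Lambda\nu(x)$ is an interior direction whenever $\Lambda r>\|z\|\,\|x-c\|$.*

*Proof.* Let $p$ be the point of least norm in the closed convex hull of the unit normals at $x$. By (2.2), $\|p\|\ge r/\|x-c\|$. Put $\nu(x)=p/\|p\|$ and $w=-z-\Lambda\nu(x)$. Every unit normal $\nu$ satisfies $\langle\nu(x),\nu\rangle\ge\|p\|$, and hence $\langle w,\nu\rangle<0$. If the ray $x+\mathbb R_+w$ missed $\operatorname{int}K$, separating the two would give a unit normal with $\langle w,\nu\rangle\ge0$. So the ray meets $\operatorname{int}K$, and convexity finishes the proof. □

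The lemma shows that Step 1 below can always be carried out.

**ALGORITHM 2.1**

**Step 0.** Choose numbers $\lambda_j\ge1$ and a nonincreasing integrable function $a:[0,\infty)\to(0,1]$. Take $x^0\in K$, $\tau_0=0$ and $j=0$.

**Step 1.** Pick $v^j\in F(x^j)$, and stop if $v^j=0$. If $x^j\in\operatorname{int}K$, put $u^j=0$. Otherwise pick $u^j\in N_K(x^j)$ such that $\|u^j\|\ge\lambda_j\|v^j\|$ and $-v^j-u^j$ is an interior direction. Put $w^j=-v^j-u^j$.

**Step 2.** Let $\rho_j$ be the largest $\rho\le a(\tau_j)/(1+\|w^j\|)$ with $x^j+\rho w^j\in K$. Put

$$x^{j+1}=x^j+\rho_jw^j,\qquad \tau_{j+1}=\tau_j+\rho_j(1+\|w^j\|).$$

Increase $j$ by one and return to Step 1.

A step is *full* if $\rho_j$ equals its upper bound, and *blocked* otherwise. A blocked step ends on $\partial K$.

**Remark 2.1.** (i) Suppose $K$ is given by finitely many differentiable convex inequalities satisfying Slater's condition. Then $\nu(x)$ is the normalized least-norm point in the convex hull of the normalized active gradients. One finds $u^j$ by doubling a multiple of $\nu(x^j)$, and Step 2 is a one-dimensional search. With $\lambda_j=j+1$, no constant attached to $K$ or $F$ has to be known.

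(ii) When $F$ is a gradient, $w^j$ need not be a descent direction. In this the method differs from those of [5, 16, 19].

**Theorem 2.1.** *Let $B(c,r)\subset K$, let $F$ be monotone, and suppose that $\mathrm{VIP}(K,F)$ has a solution. Then Algorithm 2.1 either stops at a solution or generates a bounded projection-free run with $\sum\rho_j^2<\infty$. In the second case, suppose that*

$$\liminf_{j\to\infty}\lambda_j>\frac1r\sup_j\|x^j-c\|. \tag{2.3}$$

*Then $\sum\rho_j=\infty$. If moreover $F$ is strongly monotone, $x^j$ converges in norm to the solution.*

Condition (2.3) holds if $\lambda_j\to\infty$. Under (1.2) it also holds if $\lambda_j\equiv\lambda>\kappa$.

The proof rests on a geometric fact that does not involve $F$.

**Definition 2.2.** Let $0\le\mu<\sigma\le1$. A *$(\sigma,\mu)$-chain* is a finite or infinite sequence of points $x_j\in\partial K$, each with a unit normal $\nu_j$, such that

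$$x_{j+1}=x_j-s_j(\nu_j+b_j),\qquad s_j>0,\quad\|b_j\|\le\mu, \tag{2.4}$$

and such that some $e$ with $\|e\|\le1$ satisfies $\langle\nu_j,e\rangle\ge\sigma$ for all $j$. We write

$$\theta=\sigma-\mu,\qquad m=\lfloor\theta^{-2}\rfloor-1,\qquad t(k,l)=\sum_{k\le j<l}s_j.$$

The next lemma says that, seen from any point of a chain, the earlier points occupy at most $m$ scales. Its proof applies the norm-growth argument of the perceptron theorem [10] to averages of normals taken over different scales.

**Lemma 2.2.** *There is $\varepsilon\in(0,1)$, depending only on $\theta$, such that no $(\sigma,\mu)$-chain has indices $k_{m+1}<\dots<k_1<l$ with*

$$t(k_i,l)\le\varepsilon\,t(k_{i+1},l),\qquad 1\le i\le m. \tag{2.5}$$

*In particular, a chain has only one point if $m=0$, and every infinite chain satisfies $\sum s_j=\infty$.*

*Proof.* Put $q=m+1$. Since $\theta^2(q+1)>1$, we can choose $\varepsilon\in(0,1)$ with $\eta:=1+4\varepsilon q<\theta^2(q+1)$. Suppose the indices exist. Put $k_0=l$, $t_i=t(k_i,l)$ and

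$$z_0=\nu_l,\qquad z_i=\frac1{t_i}\sum_{k_i\le j<l}s_j\nu_j\quad(1\le i\le q).$$

Then $\|z_i\|\le1$ and $\langle z_i,e\rangle\ge\sigma$. For $i\ge1$ we have $x_{k_i}-x_l=t_i(z_i+\bar b_i)$ with $\|\bar b_i\|\le\mu$.

Let $k_{i-1}\le j\le l$. Because $\nu_j$ is normal at $x_j$ and $x_{k_i}\in K$,

$$\langle\nu_j,x_{k_i}-x_l\rangle\le\langle\nu_j,x_j-x_l\rangle\le2t_{i-1}\le2\varepsilon t_i.$$

For $h<i$, the vector $z_h$ is a convex combination of these $\nu_j$, so $\langle z_h,z_i+\bar b_i\rangle\le2\varepsilon$. Setting $S_i=z_0+\dots+z_i$, we get $\langle S_{i-1},z_i\rangle\le\mu\|S_{i-1}\|+2\varepsilon q$. Therefore

$$\|S_i\|^2\le(\|S_{i-1}\|+\mu)^2+\eta.$$

Since $(X+Y)^2+\eta\le(X+\sqrt{Y^2+\eta})^2$ for $X,Y\ge0$, induction gives $\|S_i\|\le i\mu+\sqrt{(i+1)\eta}$. Hence

$$\sigma(q+1)\le\langle S_q,e\rangle\le(q+1)\mu+\sqrt{(q+1)\eta}.$$

This means $\theta^2(q+1)\le\eta$, a contradiction.

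Finally, suppose an infinite chain has $\sum s_j<\infty$. Its tails $t(k,\infty)$ tend to zero, so there are $k_{m+1}<\dots<k_1$ with $t(k_i,\infty)<\varepsilon t(k_{i+1},\infty)$. Then (2.5) holds for large $l$, which is impossible. □

The last assertion contrasts with ordinary billiards, where infinitely many reflections can occur within finite length in a convex table [8].

*Proof of Theorem 2.1.* If $v^j=0$, then $x^j$ is a solution. Assume the algorithm does not stop. Then $w^j\ne0$ and $0<\rho_j<1$. Put $h_j=\tau_{j+1}-\tau_j$, so that $h_j\le a(\tau_j)\le1$. Then

$$\sum_jh_j^2\le\sum_jh_ja(\tau_j)\le\int_0^\infty a(\max\{t-1,0\})\,dt<\infty.$$

In particular $\sum\rho_j^2<\infty$. By (2.1),

$$\|x^{j+1}-x^*\|^2\le(1-2\beta\rho_j)\|x^j-x^*\|^2+h_j^2.$$

So $\|x^j-x^*\|$ converges and $\beta\sum\rho_j\|x^j-x^*\|^2<\infty$. It remains only to deduce $\sum\rho_j=\infty$ from (2.3).

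Suppose $\sum\rho_j<\infty$. We first bound the length of the path by a standard interior-ball estimate (cf. [3]). A monotone operator is locally bounded at interior points of its domain [13], so $F$ is bounded on some ball $B(c,r_0)\subset K$. For $y$ in this ball and $g\in F(y)$,

$$\langle-w^j,x^j-y\rangle\ge\langle g,x^j-y\rangle\ge-C,$$

with $C$ independent of $j$ and $y$. The choice $y=c-r_0w^j/\|w^j\|$ gives $\langle w^j,x^j-c\rangle\le C-r_0\|w^j\|$. Hence

$$\|x^{j+1}-c\|^2\le\|x^j-c\|^2+2C\rho_j-2r_0\rho_j\|w^j\|+h_j^2.$$

Thus $\sum\rho_j\|w^j\|<\infty$. Consequently $x^j$ tends to some $\bar x$, and $\tau_j$ tends to a finite $\bar\tau$. Since $h_j\to0$ while $a(\tau_j)\ge a(\bar\tau)>0$, all late steps are blocked, and all late iterates lie on $\partial K$.

Let $R'=\sup_j\|x^j-c\|$. By (2.3) there are $\mu<\sigma<r/R'$ with $1/\lambda_j\le\mu$ for large $j$. For these $j$, relation (2.4) holds with

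$$s_j=\rho_j\|u^j\|,\qquad\nu_j=u^j/\|u^j\|,\qquad b_j=v^j/\|u^j\|. \tag{2.6}$$

With $e=(\bar x-c)/R'$, inequality (2.2) gives $\langle\nu_j,e\rangle\ge(r-\|x^j-\bar x\|)/R'\ge\sigma$ for large $j$. So a tail of the run is an infinite chain. But $s_j\le\rho_j\|w^j\|/(1-\mu)$ is summable, contrary to Lemma 2.2. □

**Corollary 2.1.** *If $H$ is separable, the following are equivalent.*

a) *$K$ has an interior point relative to its closed affine hull.*

b) *For every strongly monotone $F$ such that $\mathrm{VIP}(K,F)$ is solvable, and every $x^0\in K$, some projection-free run from $x^0$ reaches the solution or converges to it.*

*In particular,* b) *holds for every nonempty closed convex $K\subset\mathbb R^n$.*

*Proof.* Translate $K$ so that its closed affine hull is a subspace $V$. Under a), apply Algorithm 2.1 in $V$ to $P_VF$, with $\lambda_j=j+1$. This operator is strongly monotone on $K$ and has the same solution. Since $V^\perp\subset N_K(x)$, the result is a projection-free run for $F$.

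Suppose a) fails. Take a dense sequence $\{y_i\}$ in $K$ and put $x^0=\sum\pi_iy_i$, where $\pi_i>0$, $\sum\pi_i=1$ and $\sum\pi_i\|y_i\|<\infty$. If $u\in N_K(x^0)$, the nonpositive numbers $\pi_i\langle u,y_i-x^0\rangle$ sum to zero. Hence $N_K(x^0)=V^\perp$.

By Baire's theorem, some $d\in V$ lies in none of the sets $i(K-x^0)$, $i\ge1$. Then $x^0+\rho d\notin K$ for all $\rho>0$. For $F(x)=x-x^0-d$, the solution $P_K(x^0+d)$ differs from $x^0$. Every permitted direction at $x^0$ lies in $d+V^\perp$ and is infeasible, so no run can leave $x^0$. □

The threshold in (2.3) cannot be lowered.

**Proposition 2.1.** *Let $1\le\lambda<\kappa$ and fix the function $a$. There are a set $K\subset\mathbb R^3$ satisfying (1.2), an affine strongly monotone $F$ and a starting point for which Algorithm 2.1, with $\lambda_j\equiv\lambda$ and $\|u^j\|=\lambda\|v^j\|$, converges to a point that is not the solution.*

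*Proof.* Choose $\omega\in(0,\pi/2)$ with $1/\kappa<\sin\omega<1/\lambda$. Put $c=e_1$, $r=\sin\omega$ and

$$K=\{x:|x_2|\le x_1\tan\omega\}\cap B(c,\kappa r),\qquad F(x)=x+e_1-\eta e_3.$$

For small $\eta>0$, the ball $B(0,\eta)$ lies in the interior of $B(c,\kappa r)$, and the solution is $\eta e_3$.

The two faces of the wedge have normals $\nu^\pm=(-\sin\omega,\pm\cos\omega,0)$, and on them $w=-v-\lambda\|v\|\nu^\pm$. For $v=e_1$ we have $\langle w,\nu^\pm\rangle=\sin\omega-\lambda<0$ and $w_1=\lambda\sin\omega-1<0$. So we can fix $\eta$ and $C$ such that

$$\langle w,\nu^\pm\rangle<0,\qquad1+\|w\|\le-Cw_1\qquad\text{whenever }\|x\|\le\eta.$$

Start at $x^0=(\delta,\delta\tan\omega,0)$, where $\delta>0$, $C\delta<a(1)$ and $\|x^0\|+C\delta\le\eta/2$. Suppose $x^0,\dots,x^j$ lie in $B(0,\eta/2)$, each on exactly one face. Then $w^j$ is an interior direction, and $\tau_{j+1}\le C(\delta-x_1^{j+1})\le C\delta$. So step $j$ is blocked and ends in $B(0,\eta/2)$, on the other face only. By induction the path has finite length, and its limit has norm at most $\eta/2$. □

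## 3. The number of blocked steps

From now on we assume (1.2). We first determine how long the method can keep hitting the boundary.

**Theorem 3.1.** *Consider Algorithm 2.1 with $\lambda_j\equiv\lambda>\kappa$. For $N\ge1$ consecutive steps that start and end on $\partial K$, let $L$ be the logarithm of the ratio of their total length to the shortest length.*

a) *Let $0<\theta<1/\kappa-1/\lambda$ and $m=\lfloor\theta^{-2}\rfloor-1$. If the steps have length at most a constant $\bar\ell(\theta,\lambda,r,R)>0$, then $m\ge1$ and $N\le C(\theta)(1+L)^m$.*

b) *Let $n$ be an integer with $2\le n<\kappa^2$. For every integer $q\ge2$ there is an affine strongly monotone problem in $\mathbb R^{n+1}$, satisfying (1.2), on which arbitrarily short such steps occur with $N\ge q^{n-1}-1$ and $L\le C(n,\kappa)\,q$.*

If $\kappa^2$ is not an integer and $\lambda$ is large, we can take $m=\lfloor\kappa^2\rfloor-1$ in a). For $\kappa^2>2$, part b) with $n=\lfloor\kappa^2\rfloor$ shows that no smaller exponent works.

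Two lemmas prepare the proof. The first uses a comparison familiar from the theory of reflected paths [15].

**Lemma 3.1.** a) *In a $(\sigma,\mu)$-chain, $\max_{k\le j<l}s_j\ge\theta^2t(k,l)$ for all $k<l$.*

b) *Let $\mu<\sigma<1/\kappa$. Suppose boundary points with unit normals satisfy (2.4) with $s_j\le\bar s\le\theta^2(r-\sigma R)/4$. Then they form a finite $(\sigma,\mu)$-chain, and $\sum s_j\le\bar s/\theta^2$.*

*Proof.* a) Put $y_k=x_k$ and $y_{j+1}=P_K(y_j-s_jb_j)$. Write $y_{j+1}=y_j-s_jb_j-r_j$, so that $\|r_j\|\le\mu s_j$. Since $P_K$ is nonexpansive and $\langle\nu_j,x_j-y_j\rangle\ge0$,

$$\|x_{j+1}-y_{j+1}\|^2\le\|x_j-y_j-s_j\nu_j\|^2\le\|x_j-y_j\|^2+s_j^2.$$

On the other hand, $y_l-x_l=\sum_{k\le j<l}(s_j\nu_j-r_j)$ has inner product at least $\theta t(k,l)$ with $e$. Hence $\theta^2t(k,l)^2\le\sum_{k\le j<l}s_j^2\le t(k,l)\max s_j$.

b) Take $e=(x_0-c)/R$. By (2.2), $\langle\nu_j,e\rangle\ge\sigma$ whenever $\|x_j-x_0\|\le r-\sigma R$. If $x_0,\dots,x_l$ form a chain with this $e$, then $t(0,l)\le\bar s/\theta^2$ by a). So $\|x_{l+1}-x_0\|\le4\bar s/\theta^2\le r-\sigma R$. The claim follows by induction, and finiteness follows from Lemma 2.2. □

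**Lemma 3.2.** *A $(\sigma,\mu)$-chain with $N\ge1$ steps satisfies $N\le C(\theta)(1+L')^m$, where $L'=\log(t(0,N)/\min s_j)$.*

*Proof.* By Lemma 2.2, $m\ge1$, so $\theta^2\le1/2$. Build a binary tree whose root is the index interval $[0,N]$. A node $[k,k']$ with $k<k'$ has children $[k,j]$ and $[j+1,k']$, where $s_j$ is a largest step in the node. The leaves are the $N+1$ indices.

By Lemma 3.1, passing to a child multiplies $t(k,k')$ by at most $1-\theta^2$. So internal nodes have depth less than $D:=\lfloor L'/\theta^2\rfloor+1$.

For a leaf $l$, let $E(l)$ be the set of depths at which the path to $l$ turns right. Different leaves have different sets. Fix an integer $d_0$ with $(1-\theta^2)^{d_0}\le\varepsilon\theta^2$, where $\varepsilon$ comes from Lemma 2.2.

Suppose the path to $l$ turns right at $[k,k']$. The largest step of this node then lies between $k$ and $l$, so $t(k,l)\ge\theta^2t(k,k')$. If the path turns right again at a node $[i,i']$ at least $d_0$ levels deeper, then $k<i<l$ and

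$$t(i,l)\le(1-\theta^2)^{d_0}t(k,k')\le\varepsilon\,t(k,l).$$

By Lemma 2.2, $E(l)$ cannot contain $m+1$ depths that are pairwise at least $d_0$ apart. It is therefore covered by $m$ intervals of $d_0$ consecutive integers. There are at most $(2^{d_0}D)^m$ such subsets of $\{0,\dots,D-1\}$. □

*Proof of Theorem 3.1.* a) Put $\mu=1/\lambda$, $\sigma=\theta+\mu$ and $\bar\ell=\theta^3(r-\sigma R)/4$. In the notation (2.6), the length of step $j$ lies between $\theta s_j$ and $2s_j$. By Lemma 3.1 the iterates form a chain, and $L'\le L+\log(2/\theta)$. Now apply Lemmas 2.2 and 3.2.

b) Fix $A\ge100$ and $q\ge2$. For each $n\ge1$ we construct unit vectors $d_1,\dots,d_n\in\mathbb R^n$ with $\|d_i-e_i\|\le2/\sqrt A$, and points $y_0,\dots,y_J$ in the cone $Q=\{y:\langle d_i,y\rangle\ge0\ \forall i\}$, with three properties.

1. Each $y_j$ with $j<J$ lies on exactly one hyperplane $d_i^\perp$, and $y_{j+1}-y_j$ is a positive multiple of that $d_i$. The point $y_J$ is interior to $Q$.
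2. $\|y_J\|=1$, $\|y_0\|\le1/(4A)$, and $\|y_j\|\le1/2$ for $j<J$.
3. $q^{n-1}\le J\le(2q)^{n-1}$, and every step has length at least $A^{-(n-1)q}$.

For $n=1$ take $d_1=1$, $y_0=0$ and $y_1=1$. To pass from $n$ to $n+1$, define $h>0$ and $\Delta\in\mathbb R^{n+1}$ by

$$(A-1)h^2=1-A\langle y_0,y_J\rangle\in[\tfrac34,\tfrac54],\qquad\Delta=A(y_0,h)-(y_J,h).$$

Keep the vectors $(d_i,0)$ and add $d_{n+1}=\Delta/\|\Delta\|$. The first $n$ coordinates of $\Delta$ have norm at most $5/4$, and the last is at least $\sqrt{3(A-1)/4}>8$. Thus $\|d_{n+1}-e_{n+1}\|\le2/\sqrt A$. The choice of $h$ gives $\langle\Delta,(y_J,h)\rangle=0$, while for $j<J$,

$$\langle\Delta,(y_j,h)\rangle=\langle y_J-Ay_0,\,y_J-y_j\rangle\ge\tfrac12-\tfrac14\cdot\tfrac32>0.$$

The new sequence consists of the blocks $A^i(y_0,h),\dots,A^i(y_J,h)$ for $i=0,\dots,q-1$, followed by the point $z=A^{q-1}((y_J,h)+\Delta/2)$. Consecutive blocks are joined by the steps $A^i\Delta$, so property 1 holds. There are $q(J+1)$ steps. We have $4A^{q-1}\le\|z\|\le A^q$, the earlier points have norm at most $2A^{q-1}$, and the first has norm at most $1$. Dividing all points by $\|z\|$ gives properties 2 and 3.

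Now let $n<\kappa^2$, and take $A$ so large that $r:=1/\sqrt n-2/\sqrt A>1/\kappa$. Put

$$c=n^{-1/2}(1,\dots,1,0),\qquad K=(Q\times\mathbb R)\cap B(c,\kappa r),\qquad F(x)=x+e_{n+1}.$$

Then (1.2) holds, and $K$ coincides with $Q\times\mathbb R$ near the origin. Start at $x^0=\delta(y_0,0)$ and use $\|u^j\|=\lambda\|v^j\|$. At a point of size $O(\delta)$ lying only on facet $i$, the direction is $\lambda(d_i,0)-e_{n+1}+O(\delta)$.

For $j\le J-2$, the ray from $y_j$ through $y_{j+1}$ leaves $Q$ transversally, at a point of a single facet. Its exit point therefore depends continuously on its origin and direction. By induction on $j$, the first $J-1$ steps are blocked for small $\delta$, and the first $n$ coordinates of $x^j/\delta$ tend to $y_j$ as $\delta\to0$, for $j<J$. The length of step $j$, divided by $\delta$, tends to $\sqrt{1+\lambda^{-2}}\,\|y_{j+1}-y_j\|$.

For small $\delta$ we thus obtain $N=J-1$ steps with $L\le\log(4J)+(n-1)q\log A\le C(n,\kappa)q$. □

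When $\kappa>\sqrt2$, long delays can be unavoidable for every projection-free run.

**Theorem 3.2.** *For every $\kappa>\sqrt2$ there are a set $K\subset\mathbb R^4$ satisfying (1.2), an affine strongly monotone $F$ and a number $z^*>0$ with the following property. For every $N$ there is $x^0\in B(c,r/2)$ such that every projection-free run from $x^0$ satisfies $\|x^j-x^*\|\ge z^*/2$ for all $j\le N$.*

*Proof.* Choose $\omega\in(0,\pi/4)$ with $\kappa\sin\omega>1$. Put $\chi=\tan\omega<1$, $r=\sin\omega$ and $R=\kappa r>1$. Choose $z^*\in(0,r/2]$ with $1+2(z^*)^2<R^2$. Write $x=(p,\zeta,z)\in\mathbb R\times\mathbb C\times\mathbb R$, let $c=(1,0,0)$, and define

$$K=\{x:|\zeta|\le\chi p\}\cap B(c,R),\qquad F(x)=(p+4,\ (1+\mathrm i)\zeta,\ z-z^*).$$

The modulus of $F$ is $1$, and $x^*=(0,0,z^*)$. Put $\Gamma=1+2/(1-\chi^2)$, $\eta=\Gamma^{-N}z^*$ and $x^0=(1,\eta,0)$. We claim that for $j\le N$,

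$$0<|\zeta_j|\le\Gamma^j\eta,\qquad0\le z_j<z^*,\qquad p_j\le1-4\sum_{i<j}\rho_i+(\Gamma^j-1)\eta. \tag{3.1}$$

This holds for $j=0$. Assume it for some $j<N$, and drop the index. Then $0\le p\le2$, so $x$ is interior to $B(c,R)$. Every normal at $x$ therefore has the form $t(-\chi,\zeta/|\zeta|,0)$, where $t\ge0$, and $t=0$ unless $|\zeta|=\chi p$. The next point is

$$p'=p-\rho(p+4)+\chi\rho t,\qquad\zeta'=\Big(1-\rho-\frac{\rho t}{|\zeta|}-\mathrm i\rho\Big)\zeta,\qquad z'=z+\rho(z^*-z).$$

In particular $\zeta'\ne0$ and $0\le z'<z^*$. If $t>0$, feasibility gives

$$\rho t-|\zeta|\le|\zeta'|\le\chi p'\le|\zeta|+\chi^2\rho t.$$

Thus $\rho t\le(\Gamma-1)|\zeta|$ in all cases. Since $|1-\rho-\mathrm i\rho|\le1$, we get $|\zeta'|\le\Gamma|\zeta|$ and $p'\le p-4\rho+(\Gamma-1)|\zeta|$. This proves (3.1).

As $p_j\ge0$, (3.1) gives $\sum_{i<j}\rho_i\le1/2$. Hence $z_j\le z^*/2$. □

## 4. Application to rates of convergence

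Let $H=\mathbb R^n$. Assume (1.2), and let $F$ be strongly monotone with modulus $\beta$, with $\|v\|\le M$ for all $v\in F(K)$. We now allow a random error of size $\gamma\ge0$ in each direction. Fix $\Lambda>\kappa(M+\gamma)$ and take

$$\mu=\frac{M+\gamma}{\Lambda},\qquad0<\theta<\frac1\kappa-\mu,\qquad\sigma=\theta+\mu,\qquad m=\lfloor\theta^{-2}\rfloor-1.$$

**ALGORITHM 4.1**

**Initialization.** Put $\alpha_k=1/(\beta(k+k_0))$, with $k_0\ge1$ so large that $\alpha_0<1$ and $\Lambda\alpha_0\le\theta^2(r-\sigma R)/4$. Take $y^0\in B(c,r/2)$.

**Stage $k$** $(k=0,1,\dots)$. Starting from $x=y^k$, repeat the following step.

a) Pick $v\in F(x)$, as a measurable function of the past. Put $u=0$ if $x\in\operatorname{int}K$, and $u=\Lambda\nu(x)$ otherwise.

b) Draw $\xi$ uniformly from $B(0,\gamma)$, independently of the past, and put $w=-v-u+\xi$.

c) Replace $x$ by $x+\rho w$, where $\rho\le\alpha_k$ is largest with $x+\rho w\in K$. If the step is full, that is, $\rho=\alpha_k$, put $y^{k+1}=x$ and end the stage.

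For $\gamma=0$ this is a projection-free run. For $\gamma>0$ it is a projection-free run for the enlarged operator $F+B(0,\gamma)$.

**Theorem 4.1.** *Under the assumptions above, suppose that $\mathrm{VIP}(K,F)$ has a solution $x^*$. Then every stage is finite, and*

$$\mathbb E\|y^k-x^*\|^2\le\frac{k_0\|y^0-x^*\|^2+46\Lambda^2/(\beta\theta)^2}{k+k_0}. \tag{4.1}$$

*If $m=0$, every stage has at most two steps. If $\gamma>0$, the expected number $T_k$ of steps in stage $k$ satisfies*

$$T_k\le C(\theta)\log^m(2n\Lambda/\gamma)\qquad\forall k. \tag{4.2}$$

When $\kappa<\sqrt2$ and $\Lambda$ is large, we can take $\gamma=0$ and $\theta^2>1/2$. Then $m=0$, which gives the positive half of (iv).

In the next two lemmas $\gamma>0$, and we condition on everything before the draw of $\xi$ at a point $x$. Then $w$ is uniform on the ball $W=B(-v-u,\gamma)$, and $\|w\|\le2\Lambda$. By Lemma 2.1, $W$ lies in the open convex cone of interior directions at $x$. The gauge

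$$\varphi(w)=\inf\{t>0:x+w/t\in K\}$$

is sublinear and finite on this cone, hence Lipschitz near $W$. The stepsize is $\rho(w)=1/\max\{1/\alpha_k,\varphi(w)\}$.

Because $\rho$ depends on $\xi$, the perturbation $\rho\xi$ need not have mean zero. An integration by parts, as in Stein's identity [14], shows that its bias away from the solution is only of second order.

**Lemma 4.1.** $\ \mathbb E[\rho\langle\xi,x-x^*\rangle]\le\frac{\gamma^2}2\,\mathbb E\rho^2$.

*Proof.* Put $d=x-x^*$. Since $\varphi(-d)\le1$, sublinearity gives $\varphi(w+td)\ge\varphi(w)-t$ for $t>0$. Hence $\partial_d\rho\le\rho^2$ almost everywhere. The function $g=(\gamma^2-\|\xi\|^2)/2$ vanishes on $\partial W$ and has gradient $-\xi$. Therefore

$$\mathbb E[\rho\langle\xi,d\rangle]=\mathbb E[g\,\partial_d\rho]\le\tfrac{\gamma^2}2\,\mathbb E\rho^2.\qquad\square$$

Say that a step of stepsize $\rho$ is *followed by a $\delta$-drop* if the next step is blocked and has stepsize at most $\delta\rho$.

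**Lemma 4.2.** *The conditional probability that a given step is followed by a $\delta$-drop is at most $G\delta$, where $G=160\,n^{3/2}\Lambda/(\theta^2\gamma)$.*

*Proof.* Put $\eta=2\Lambda\delta$, and let $x'$ and $x''$ be the next two iterates. A drop implies $x''\in\partial K$ and $\|x''-x'\|\le\eta\rho$.

Suppose first that the given step is full. Then $w$ lies in the convex set $W\cap\alpha_k^{-1}(K-x)$, within $\eta$ of its boundary. The surface area of this set is at most that of $W$. So this case has probability at most $n\eta/\gamma$.

For blocked steps, introduce an independent Gaussian vector $Z$ with mean zero and covariance $s^2I$, where $s=4\pi\eta/\theta$. Put

$$f(w)=\mathbb P_Z\{\varphi(w+Z)\le\varphi(w)\}.$$

For $w\ne0$, the set $\{\varphi\le\varphi(w)\}=\varphi(w)(K-x)$ is convex and has $w$ on its boundary. Hence $f(w)\le1/2$. The law of $(w,w+Z)$, restricted to $W\times W$, is symmetric. Also $\mathbb P(w+Z\notin W)\le n\,\mathbb E\|Z\|/\gamma$. It follows that

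$$\mathbb Ef(w)\ge\frac12\,\mathbb P(w+Z\in W)\ge\frac12-\frac{n^{3/2}s}{2\gamma}. \tag{4.3}$$

Now suppose the given step is blocked and is followed by a drop. Let $\nu'=\nu(x')$, and let $\nu''$ be a unit normal at $x''$. The vector $x'-x''$ is a positive multiple of $\nu'+b$ with $\|b\|\le\mu$, so $\langle\nu',\nu''\rangle\le\mu$. The angle between the two normals is thus at least $1-\mu\ge\theta$.

The inequality $\varphi(w+Z)\le\varphi(w)$ means $x'+\rho Z\in K$. This implies $\langle\nu',Z\rangle\le0$ and $\langle\nu'',Z\rangle\le\eta$. Hence

$$f(w)\le\frac12-\frac\theta{2\pi}+\frac\eta s=\frac12-\frac\theta{4\pi}.$$

By (4.3) and Markov's inequality for $1/2-f$, this has probability at most $8\pi^2n^{3/2}\eta/(\theta^2\gamma)$. Adding the two cases proves the lemma. □

*Proof of Theorem 4.1.* In stage $k$, the endpoints of the blocked steps satisfy (2.4) with $s_j=\Lambda\rho_j\le\Lambda\alpha_k$. By Lemma 3.1 they form a finite chain. If it has $N$ steps, the stage has at most $N+2$ steps. The stepsizes of the stage satisfy

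$$\sum\rho\le3\alpha_k/\theta^2,\qquad\sum\rho^2\le3\alpha_k^2/\theta^2. \tag{4.4}$$

If $m=0$, then $N=0$ by Lemma 2.2.

*Proof of (4.1).* By (2.1), a step from $x$ to $x'$ satisfies

$$\|x'-x^*\|^2\le\|x-x^*\|^2-2\beta\rho\|x-x^*\|^2+2\rho\langle\xi,x-x^*\rangle+4\Lambda^2\rho^2.$$

Also by (2.1), every point of $K$ is within $M/\beta\le\Lambda/\beta$ of $x^*$. So the starting point $x$ of the last step of stage $k$ satisfies

$$2\beta\alpha_k\|x-x^*\|^2\ge2\beta\alpha_k\|y^{k+1}-x^*\|^2-8\Lambda^2\alpha_k^2.$$

Sum over the stage, keeping the term in $\beta$ only for the last step. Whether a step belongs to stage $k$ is known before its $\xi$ is drawn. Thus Lemma 4.1 and (4.4) give, for $E_k=\mathbb E\|y^k-x^*\|^2$,

$$(1+2\beta\alpha_k)E_{k+1}\le E_k+23\Lambda^2\alpha_k^2/\theta^2.$$

With $i=k+k_0$, multiplication by $i(i+1)$ yields

$$(i+1)(i+2)E_{k+1}\le i(i+1)E_k+46\Lambda^2/(\beta\theta)^2.$$

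Summing these inequalities gives (4.1).

*Proof of (4.2).* We may assume $m\ge1$. The constants $C_i$ below depend only on $\theta$. Since $2\Lambda\alpha_0<r/2$, we have $T_0=1$.

Let $k\ge1$, $0<\delta\le1$ and $J\ge1$. Suppose that the chain of stage $k$ has at least $J$ steps. Suppose also that no $\delta$-drop follows any step of stage $k-1$ or any of the first $J$ steps of stage $k$. Then

$$s_0>\delta^2\Lambda\alpha_k,\qquad s_{j+1}>\delta s_j\quad(0\le j\le J-2).$$

Fix $1\le l\le J$. These inequalities give $t(j-1,l)\le(2/\delta)\,t(j,l)$ for $1\le j<l$. Put $j_1=l-1$. As long as possible, let $j_{i+1}$ be the largest index with $t(j_{i+1},l)\ge t(j_i,l)/\varepsilon$. By maximality,

$$t(j_{i+1},l)\le\frac2{\delta\varepsilon}\,t(j_i,l).$$

By Lemma 2.2, the process ends at some $j_i$ with $i\le m$. Therefore

$$s_0\le t(0,l)<\frac{t(j_i,l)}{\varepsilon}\le\Big(\frac2{\delta\varepsilon}\Big)^ms_{l-1}.$$

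Since $t(0,J)\le\Lambda\alpha_k/\theta^2$, we obtain

$$\frac{t(0,J)}{\min_{j<J}s_j}\le\frac1{\theta^2\delta^2}\Big(\frac2{\delta\varepsilon}\Big)^m.$$

Lemma 3.2 now gives $J\le C_1\log^m(2/\delta)$.

So for $J=\lfloor C_1\log^m(2/\delta)\rfloor+1$, the event $N\ge J$ forces one of the excluded drops. By Lemma 4.2,

$$\mathbb P\{N>C_1\log^m(2/\delta)\}\le G\delta\,(T_{k-1}+J)\le C_2\,G\,T_{k-1}\sqrt\delta.$$

Integrating this tail bound gives $T_k\le C_3\log^m(GT_{k-1})$.

Choose $C_4\ge1$ with $C_3(1+m+\log C_4)^m\le C_4$. As $\log G\ge1$, the bound $T_{k-1}\le C_4\log^mG$ implies

$$T_k\le C_3(\log G+\log C_4+m\log\log G)^m\le C_4\log^mG.$$

This bound therefore holds for all $k$. Finally, $\log G\le C_5\log(2n\Lambda/\gamma)$. □

**Remark 4.1.** The boundary points of a convex body that have more than one unit normal form a set of surface measure zero. The directions leading to them from a given point form a Lebesgue null set. For $\gamma>0$, Algorithm 4.1 therefore almost surely meets only boundary points with a unique unit normal. Each step then needs one element of $F(x)$, at most one normal vector, and one search along a ray.
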